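# A Short Proof of the Oracle Property for Penalized Generalized Estimating Equations in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Dziak and Li (2006) showed that generalized estimating equations (GEE) with a nonconcave penalty have a $\sqrt n$-consistent solution which selects the true model and is asymptotically normal. We obtain all of these conclusions from a single contraction. As in the original, the dimension and true coefficients are fixed, the quasi-score is smooth and asymptotically normal with a positive definite information matrix, and the penalty is weak at the nonzero coefficients and steep at zero. The proof uses one derivative of the quasi-score and needs no objective function. It allows a nonvanishing asymptotic bias, whose printed formula we correct. We also prove the companion consistency theorem, which covers the LASSO, under the original assumption that the quasi-score is a gradient.

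## 1 Introduction

The GEE method of Liang and Zeger (1986) fits a regression model to clustered responses using only a mean function and a working covariance. Fu (2003) added a penalty to the equations in order to select variables. Dziak and Li (2006, henceforth DL) then established an "oracle property" for a class of penalties which includes the smoothly clipped absolute deviation (SCAD). Under regularity conditions, in a fixed model, some solution deletes exactly the null coefficients and estimates the others with the asymptotic variance of the true submodel.

The usual proof has three stages: a rate of convergence, then sparsity, then a limiting distribution. This report replaces them with one observation. Set the null coefficients to zero and consider a penalized scoring step in the others. The derivative of this step tends to zero, so the step is nearly a constant map. It therefore has a fixed point, which is nearly that constant. The constant is the linear statistic which appears in the theorem. We begin by comparing this with earlier arguments.

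## 2 Earlier Proofs of the Oracle Property

### 2.1 Penalized Criteria

DL follow Fan and Li (2001). They first compare the criterion on a sphere with its value at the center. They next study the signs of its derivatives to obtain sparsity. Finally they expand the stationarity equations to obtain normality. Each stage has its own Taylor expansion, with third derivatives of the criterion in the remainder.

### 2.2 Penalized Estimating Equations

The closest short proof known to us is that of Johnson, Lin, and Zeng (2008). They exhibit an approximate solution, prove that consistent approximate solutions are sparse, and expand the equations to obtain normality. A further argument, using Brouwer's theorem, gives an exact solution of the active equations. They allow nonsmooth estimating functions. However, they assume that the penalty bias is negligible and that the penalty is steep throughout an $n^{-1/2}$-neighborhood of zero, and DL assume neither.

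Wang, Zhou, and Qu (2012), Gauss and Nagler (2026), and Zhou and Zhang (2026) treat growing dimension, which we do not attempt. They too construct a solution with a given rate first and derive its distribution separately. The argument below needs no boundary comparison, no topological existence theorem, no sign analysis, and no second expansion.

### 2.3 Restricted Fits and Contractions

Both of our ingredients are known. Solving on the true support and then checking the other coordinates is the witness method of Wainwright (2009). Kim, Choi, and Oh (2008) and Fan and Lv (2011) use this approach for nonconcave penalties, and Gauss and Nagler (2026) use it for estimating equations. Our check of local minimality is essentially that of Fan and Lv.

Inverse function and contraction arguments are classical for unpenalized equations (Foutz, 1977; Jacod and Sørensen, 2018). Cui (2026, Section 13.3.1) points out that a contraction delivers the expansion of a root along with its existence. Our contribution is to show that this unpenalized argument, with one inequality added, proves the whole oracle theorem under DL's conditions on the penalty.

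## 3 The Oracle Property for Penalized GEE

Consider $n$ independent clusters of bounded size, with $N$ observations in all. Cluster $i$ has response $y_i$, mean $\mu_i(\beta)$, derivative matrix $D_i=\partial\mu_i/\partial\beta^T$, working covariance $V_i$, and true covariance $\Sigma_i$. Write

$$s_n=\sum_i D_i^TV_i^{-1}(y_i-\mu_i),\qquad K_n=\frac1n\sum_i D_i^TV_i^{-1}D_i,\qquad C_n=\frac1n\sum_i D_i^TV_i^{-1}\Sigma_iV_i^{-1}D_i .$$

The true $\beta_0\in\mathbb R^d$ is a fixed interior point of the parameter space. Its active and inactive sets are $\mathcal A=\{j:\beta_{0j}\ne0\}$ and $\mathcal N=\{j:\beta_{0j}=0\}$. Dots denote derivatives, and "wp $\to1$" means with probability tending to one.

The penalty is $k_n\mathcal P(\beta)=k_n\sum_jp_{nj}(\beta_j)$, where $0<k_n=O(n)$. Each $p_{nj}$ is even, nonnegative, zero at zero, and differentiable elsewhere. It may depend on the data. Define its slope at zero by

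$$p'_{nj}(0+)=\liminf_{t\downarrow0}\,p_{nj}(t)/t\in[0,\infty].$$

As usual for a penalty with a corner, $\beta$ *solves the penalized GEE* if

$$s_{nj}(\beta)=k_np'_{nj}(\beta_j)\ \text{ when }\beta_j\ne0,\qquad |s_{nj}(\beta)|\le k_np'_{nj}(0+)\ \text{ when }\beta_j=0. \tag{1}$$

DL obtain solutions as local minimizers of

$$Q_n+k_n\mathcal P,\qquad Q_n=\frac1{2n}s_n^TK_n^{-1}s_n. \tag{2}$$

They hold the weights fixed when differentiating, and so work throughout with

$$\dot s_n=-nK_n,\qquad \dot Q_n=-s_n. \tag{3}$$

Here (1) and (3) are their (51) and (62), with the signs appropriate to minimization.

### 3.1 Asymptotic Properties

Say that a statement holds *locally* if, for each fixed $M$, it holds wp $\to1$ on the ball $\|\beta-\beta_0\|\le Mn^{-1/2}$, with $o_p$ and $O_p$ terms uniform there. It then also holds with a random $R=O_p(1)$ in place of $M$, since $\Pr(R>M)$ can be made arbitrarily small.

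We use four conditions, stated formally in Section 3.3. RC 1 says that $-\dot s_n/n$ is locally close to a positive definite matrix $K$. RC 2 says that $z_n=n^{-1/2}s_n(\beta_0)$ is asymptotically $\mathrm N(0,C)$. Here $K$ and $C$ are the nonrandom approximations to $K_n$ and $C_n$ at $\beta_0$, and they may depend on $n$. RC 3 says that the penalty is weak and nearly linear at the active coefficients. RC 4 says that it is steep at zero for the inactive ones.

**Theorem 3.1** *($\sqrt n$-Consistency) Assume RC 1–3, and suppose that locally $s_n=-\dot L_n$ for some function $L_n$, as in (3). Then there is a sequence $\tilde\beta=\beta_0+O_p(n^{-1/2})$ which, wp $\to1$, locally minimizes $L_n+k_n\mathcal P$, solves (1), and has $\tilde\beta_j\neq0$ for all $j\in\mathcal A$.*

The main theorem does not depend on Theorem 3.1. To state it, put

$$H=K_{\mathcal{AA}},\qquad b_n=k_nn^{-1/2}H^{-1}\dot{\mathcal P}_{\mathcal A}(\beta_0),$$

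so that $b_n=O_p(1)$ under RC 1 and RC 3.

**Theorem 3.2** *(Oracle Property) Assume RC 1–4. Then there is a sequence $\hat\beta=\beta_0+O_p(n^{-1/2})$ with the following properties.*

*(a) (Sensitivity and Sparsity) Wp $\to1$, $\hat\beta$ solves (1) and its support is exactly $\mathcal A$. Any other $\sqrt n$-consistent sequence of solutions vanishing on $\mathcal N$ equals $\hat\beta$ wp $\to1$.*

*(b) (Asymptotic Normality) We have*

$$\sqrt n(\hat\beta_{\mathcal A}-\beta_{0\mathcal A})+b_n=H^{-1}z_{n\mathcal A}+o_p(1). \tag{4}$$

*If $H^{-1}C_{\mathcal{AA}}H^{-1}\to\Phi$, the left side converges in law to $\mathrm N(0,\Phi)$.*

*(c) (Local Minimality) If locally $s_n=-\dot L_n$, then $\hat\beta$ locally minimizes $L_n+k_n\mathcal P$ wp $\to1$.*

For example, take $k_n=N$. Then RC 3 holds for the LASSO if $\lambda_n=O_p(n^{-1/2})$, and for SCAD if $\lambda_n=o_p(1)$. SCAD also satisfies RC 4 if $\sqrt n\lambda_n\to\infty$ in probability. Since SCAD is then flat near the active coefficients, wp $\to1$ we have $b_n=0$, and $\hat\beta_{\mathcal A}$ solves the unpenalized GEE of the true submodel.

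### 3.2 Relation to the Original Statements

With $L_n=Q_n$, these results contain DL's Theorems 3.1 and 3.2 and their Lemmas 3.1 and 3.2. Three points need comment.

First, the variances agree. DL write their sandwich in terms of the active columns $K_{n\mathcal A}$ of $K_n$. Since $K_{n\mathcal A}^TK_n^{-1}$ simply selects the active coordinates,

$$K_{n\mathcal A}^TK_n^{-1}K_{n\mathcal A}=(K_n)_{\mathcal{AA}},\qquad K_{n\mathcal A}^TK_n^{-1}C_nK_n^{-1}K_{n\mathcal A}=(C_n)_{\mathcal{AA}}.$$

Their additional term $(k_n/n)\ddot{\mathcal P}_{\mathcal A}(\beta_0)$ is $o_p(1)$. Their limit is therefore our $\Phi$, the sandwich variance of the true submodel. For a correct working covariance it reduces to $\lim H^{-1}$.

Second, the bias printed by DL lacks the factor $H^{-1}$. This makes no difference for SCAD, but the factor is needed in general. Take $y_i\sim\mathrm N(2\beta,1)$, $V_i=1$, $\beta_0=1$, $k_n=n$, and $p_n(t)=2|t/n|^{1/2}$. Their conditions hold with $\lambda_n=n^{-1/5}$. Here $H=4$, so (4) gives $b_n=1/4$, whereas the printed formula gives $1$.

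Third, DL mention normality for the LASSO in passing, but their normality theorem assumes steepness at zero, as ours does. When there are inactive coefficients and $\sqrt n\lambda_n$ has a positive finite limit, the LASSO generally has a nonnormal limit (Knight and Fu, 2000).

### 3.3 Proofs of Theorems 3.1 and 3.2

The regularity conditions are as follows.

**RC 1** *Locally, $s_n$ is continuously differentiable and $n^{-1}\dot s_n=-K+o_p(1)$. The matrix $K$ is nonrandom and symmetric, with eigenvalues in $[\kappa,1/\kappa]$ for a fixed $\kappa>0$.*

**RC 2** *The nonrandom matrices $C$ are bounded, and $z_n\to\mathrm N(0,C_*)$ in law along any subsequence on which $C\to C_*$. In particular, $z_n=O_p(1)$.*

**RC 3** *For $j\in\mathcal A$, $k_nn^{-1/2}p'_{nj}(\beta_{0j})=O_p(1)$. Locally, $p''_{nj}(\beta_j)$ is continuous and $(k_n/n)p''_{nj}(\beta_j)=o_p(1)$.*

**RC 4** *For $j\in\mathcal N$, $k_nn^{-1/2}p'_{nj}(0+)\to\infty$ in probability.*

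These ask for no more than DL use:

- RC 1 follows from (3) and their Conditions 3.1, 3.2 and 3.4, with $K=K_{n0}(\beta_0)$.
- RC 2 is the central limit theorem which they invoke under Condition 3.3. Finite covariance suffices for identically distributed clusters; otherwise a Lindeberg condition is understood.
- RC 3 follows from their Conditions 3.5–3.7, since locally $|p''_{nj}(\beta_j)-p''_{nj}(\beta_{0j})|\le c_2Mn^{-1/2}$ and $k_n=O(n)$.
- RC 4 follows from their (55) and (56). Indeed, if $p'\ge c$ on $(0,t)$, then $p(t)\ge p(t)-p(r)\ge c(t-r)$ for $0<r<t$. Hence $p'(0+)\ge\liminf_{t\downarrow0}p'(t)$.

Four other assumptions are tacit in their proofs and are retained here: $\beta_0$ is interior, $p_{nj}(0)=0$, the bounds on $K_{n0}$ are uniform in $n$, and the range in Condition 3.7 covers neighborhoods of the active $|\beta_{0j}|$ (as it does when $\lambda_n\to0$).

By RC 1, RC 2 and the mean value theorem, uniformly over $u$ in any ball of radius $O_p(1)$ about zero,

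$$n^{-1/2}s_n(\beta_0+n^{-1/2}u)=z_n-Ku+o_p(1)=O_p(1). \tag{5}$$

On the exceptional events below, whose probabilities tend to zero, the estimators may be defined arbitrarily.

#### Proof of Theorem 3.1

This is the sphere comparison of Fan and Li (2001). Let $F=L_n+k_n\mathcal P$. Let $a_j=k_nn^{-1/2}p'_{nj}(\beta_{0j})$ on $\mathcal A$ and $a_j=0$ on $\mathcal N$, and put $R=1+2\|z_n-a\|/\kappa=O_p(1)$. Integrate (5) along a segment, apply RC 3 to the active penalties, and drop the nonnegative inactive ones. Uniformly for $\|u\|\le R$, this gives

$$F(\beta_0+n^{-1/2}u)-F(\beta_0)\ \ge\ \tfrac12u^TKu-(z_n-a)^Tu+o_p(1).$$

For $\|u\|=R$ the right side is at least $\kappa/2+o_p(1)$. Since $F$ is lower semicontinuous, it attains its minimum over the ball, and wp $\to1$ every minimizer $\tilde\beta$ is interior. Consistency makes the active coordinates of $\tilde\beta$ nonzero wp $\to1$.

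Differentiating in a nonzero coordinate gives the equality in (1). Moving a zero coordinate to $\pm t$ gives $t|s_{nj}(\tilde\beta)|\le k_np_{nj}(t)+o(t)$ as $t\downarrow0$, and hence the inequality in (1). $\square$

#### Proof of Theorem 3.2

We use the contraction principle: a map of a closed Euclidean ball into itself with Lipschitz constant less than one has exactly one fixed point, which is the limit of its iterates.

For $u\in\mathbb R^{\mathcal A}$, let $\beta(u)$ have active part $\beta_{0\mathcal A}+n^{-1/2}u$ and inactive part zero. Define the scoring map

$$T(u)=u+n^{-1/2}H^{-1}\left\{s_{n\mathcal A}(\beta(u))-k_n\dot{\mathcal P}_{\mathcal A}(\beta(u))\right\}.$$

Then $T(0)=H^{-1}z_{n\mathcal A}-b_n=O_p(1)$. Put $R=1+\|T(0)\|$. By RC 1 and RC 3, uniformly on the ball $\|u\|\le R$,

$$\dot T=I+H^{-1}\left\{n^{-1}(\dot s_n)_{\mathcal{AA}}-(k_n/n)\ddot{\mathcal P}_{\mathcal A}\right\}=o_p(1).$$

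Thus $T$ has a Lipschitz constant $\varepsilon=o_p(1)$ on the ball, and there

$$\|T(u)-T(0)\|\le\varepsilon R=o_p(1). \tag{6}$$

When $\varepsilon R<1$, $T$ is a contraction of the ball into itself. Let $\hat u$ be its fixed point and put $\hat\beta=\beta(\hat u)$. At $u=\hat u$, inequality (6) is exactly the expansion (4), which includes $\sqrt n$-consistency.

(a) By consistency, the active coordinates of $\hat\beta$ are nonzero wp $\to1$, and $T(\hat u)=\hat u$ says that they satisfy (1). The inactive coordinates satisfy (1) because, by (5) and RC 4, wp $\to1$,

$$\max_{j\in\mathcal N}|s_{nj}(\hat\beta)|<\min_{j\in\mathcal N}k_np'_{nj}(0+). \tag{7}$$

Any other $\sqrt n$-consistent solution vanishing on $\mathcal N$ also gives a fixed point of $T$ wp $\to1$. Enlarging $R$ by $O_p(1)$ to include it proves uniqueness.

(b) Every subsequence has a further subsequence on which $K$ and $C$ converge. Along it, RC 2 and Slutsky's theorem show that the right side of (4) tends in law to $\mathrm N(0,\Phi)$. Hence the whole sequence has this limit.

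(c) In the active coordinates, $F=L_n+k_n\mathcal P$ has zero gradient at $\hat\beta$ and Hessian $n\{H+o_p(1)\}$. So wp $\to1$, $\hat\beta$ is a local minimizer among vectors vanishing on $\mathcal N$. Choose $c$ strictly between the two sides of (7). On a small enough ball about $\hat\beta$ we have $|s_{nj}(\beta)|\le c$ and $k_np_{nj}(\beta_j)\ge c|\beta_j|$ for all $j\in\mathcal N$. Setting $\beta_{\mathcal N}$ to zero then raises $L_n$ by at most $c\|\beta_{\mathcal N}\|_1$ and lowers the penalty by at least that much. Therefore $F(\beta)\ge F(\beta_{\mathcal A},0)\ge F(\hat\beta)$. $\square$

#### Remarks on the Assumptions

Neither remark is needed for the proofs above.

*Weights depending on $\beta$.* Parts (a) and (b) do not use (3). One can also drop (3) for local minimizers of (2). Suppose that RC 1 and RC 2 hold, that locally $K_n=K+o_p(1)$, and that locally $\ddot s_n/n$, $\dot K_n$ and $\ddot K_n$ are continuous and $O_p(1)$. Since $s_n=O_p(\sqrt n)$ by (5), the product rule gives

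$$\dot Q_n=n^{-1}\dot s_n^TK_n^{-1}s_n+O_p(1)=-s_n+o_p(\sqrt n),$$

$$\ddot Q_n=n^{-1}\dot s_n^TK_n^{-1}\dot s_n+O_p(\sqrt n)=n\{K+o_p(1)\}.$$

Thus $-\dot Q_n$ satisfies RC 1 and RC 2. Both theorems apply with it in place of $s_n$ and with $L_n=Q_n$, and the expansion (4) is unchanged.

*Other solutions.* Suppose that RC 1–4 hold and that, for $j\in\mathcal N$ and each $M$, $k_nn^{-1/2}p'_{nj}(t)\to\infty$ in probability uniformly for $0<t\le Mn^{-1/2}$. This is true of SCAD tuned as in Section 3.1. Then (1) and (5) force every $\sqrt n$-consistent sequence of solutions to vanish on $\mathcal N$, and so to equal $\hat\beta$, wp $\to1$.

Under DL's conditions alone, sparsity can be asserted only for some solution, as in their Lemma 3.2. Take $y_i\sim\mathrm N(\beta,1)$, $\beta_0=0$, $k_n=n$, and $p_n(t)=n^{-5/4}h(n|t|)$. Here $h$ is smooth, nondecreasing and constant on $[1,\infty)$, with $h(0)=0$ and $h'(0)=1$. Their conditions hold with $\lambda_n=n^{-1/4}$. Yet $\bar y$ is a nonzero, $\sqrt n$-consistent local minimizer whenever $|\bar y|>1/n$, which occurs wp $\to1$.
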